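# Exact Learning of Composed Classes with an Optimal Number of Mistakes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Mazzawi showed how to learn $f(p_1,\dots,p_k)$ in polynomial time when $f$ has an attribute efficient learner and each $p_j$ is learnable with $q$ mistakes from a class with polynomial shatter coefficient. Their algorithm runs the learner for $f$ about $kq$ times. We show that $q$ runs suffice if the outer class allows a variable to be split in two, which covers all their applications. Without some such condition, no black-box algorithm achieves this saving.

For conjunctions we obtain $O(kq\log k)$ mistakes in polynomial time, where the previous bound was quadratic in $k$. This bound and its extension to halfspaces are optimal, even for inner classes of constant VC-dimension.

## 1 Introduction

A composition theorem builds a learner for $f(p_1,\dots,p_k)$ from a learner for the outer function $f$ and a learner for the inner concepts $p_j$. The classical Composition Lemma [18] does this when there are polynomially many inner concepts. Bshouty and Mazzawi [11] allowed exponentially many.

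Suppose the inner class is learnable with $q$ mistakes from a class with shatter coefficient at most $\gamma m^d$, where $d$ is constant. Suppose the outer learner is attribute efficient and makes $q_1(k,N)$ mistakes when $k$ of its $N$ attributes are relevant. The main theorem of [11] gives a polynomial time algorithm with about
$$kq\cdot q_1(k,N)$$
mistakes, for a polynomially large $N$. We know of no later improvement of this bound.

In this paper we replace it by about
$$q\cdot q_1(2k,N),$$
again for a polynomially large $N$ (Theorem 1). If $q_1$ is polynomial in $k$ and $\log N$, this saves a factor of $k$. We need one further assumption, that the outer class is closed under splitting a variable. Without it, the bound of [11] is optimal among black-box algorithms, up to polylogarithmic factors, when $k\le q$ (Theorem 5). We assume less than [11] about the inner learner: its hypotheses may be arbitrary, provided a separate test limits the number of labelings.

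We next compare the consequences with earlier results.

### 1.1 Conjunction of Concepts

For conjunctions of $k$ concepts, [11] gives $O(k^2q\log(kq\gamma))$ mistakes in polynomial time. With unlimited time, $O(kq\log k)$ mistakes suffice for any fixed outer function. This is due to Auer and Long [5]; see also [15, 16]. That method votes over $k$-tuples of copies of the inner learner and takes time exponential in $k$. Maass and Warmuth [22] obtained optimal bounds in polynomial time for special geometric classes, such as unions of boxes in constant dimension.

We obtain
$$O(kq\log k)$$
mistakes in polynomial time for every inner class covered by [11]. The shatter coefficient affects only the running time. If the concepts come from different classes with mistake bounds $q^{(1)},\dots,q^{(k)}$, we obtain $O(\log k\sum_j q^{(j)})$. This improves Corollary 1 of [11] by a factor of at least $k^2$.

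Theorem 4 gives a matching lower bound. The factor $\log k$ was known to be necessary for unrestricted inner classes [13, 15]. We show that it remains necessary for VC-dimension at most 6, however large $q$ is.

### 1.2 Halfspaces and Other Functions of Concepts

For halfspaces with Winnow parameter $\alpha$, [11] generalizes results of Auer et al. [4] and gives $O(\alpha kq\log(\alpha kq\gamma))$ mistakes. Theorem 2 gives
$$O(\alpha q\log\alpha).$$
This does not depend on $k$ and is optimal in the worst case. The algorithm also tolerates false counterexamples.

When the inner hypotheses have constant VC-dimension $d$, an arbitrary function of $k$ concepts is learnable in polynomial time [7, 9]. The bound of [9], as quoted in [11], is $(2kq)^{dd^\perp}$ already for conjunctions, where $d^\perp$ is the dual VC-dimension. Theorem 3 gives $O(k^{d^\perp}q\log k)$ for all outer functions.

### 1.3 Sources of the Techniques

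Branching copies of a learner appear in [5, 8]. Keeping only the consistent labelings is the idea of Find_Complete in [11]. The tree in Section 4.1 is essentially the one that Attias, Hanneke and Ramaswami [3] use for agnostic learning of a single concept. Attributes that are active during one time interval are modeled on specialists [14].

Theorem 2 uses Littlestone's Winnow [19] and its entropy analysis, in the spirit of [6]. Separating pairs of oppositely labeled points is used in batch learning in [1, 10], and doubling weights along close pairs comes from [12]. Fact 3 is a variant of the random construction in [13].

## 2 Preliminaries

A concept over an instance space $X$ is a function $X\to\{0,1\}$, which we identify with a subset of $X$. The *shatter coefficient* $\mathcal S(H,m)$ is the largest number of labelings that the class $H$ induces on at most $m$ points. The *dual VC-dimension* of $H$ is the VC-dimension of the family of sets $\{h\in H:h(x)=1\}$, $x\in X$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. In asymptotic bounds, $k,\alpha\ge2$.

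We use two known results.

**Lemma 1 (Weighted Majority [20]).** *Suppose one of $E$ predictors makes at most $m$ mistakes on a sequence. Then the deterministic Weighted Majority algorithm makes at most $3(m+\log E)$ mistakes on it.*

**Lemma 2 (Haussler [17]).** *Consider a set system of VC-dimension $d$ on a finite probability space. A subfamily whose pairwise symmetric differences have probability greater than $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ members.*

### 2.1 The Learning Model

In exact learning [2, 19], the learner proposes hypotheses in equivalence queries. Each is answered by "YES" or by a counterexample, which we count as a *mistake*. We treat the final output as a last query. Learners are deterministic, and their time bounds also bound the time to evaluate a hypothesis.

A simulated learner *fails* if it gets stuck or exceeds its time bound or mistake bound. It cannot fail while its counterexamples are consistent with a legal target.

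The outer class is a family $\mathcal C_1=\{C_1^{(k)}\}$, where $C_1^{(k)}$ is a class over $\{0,1\}^k$. The outer learner $\mathcal A_1(k,N)$ learns every function $f(z_{i_1},\dots,z_{i_{k'}})$ on $\{0,1\}^N$ with $k'\le k$ and $f\in C_1^{(k')}$. As in [11], indices may repeat. Its mistake bound is $q_1(k,N)$ and its time bound is $t_1(k,N)$.

Let $q\ge1$ and let $S$ be a nondecreasing integer function. An inner class $C_2$ over $X$ is *$(q,S)$-learnable* if it has

1. a learner $\mathcal A_2$ that makes at most $q$ mistakes, and
2. a *filter*: an algorithm that accepts every labeled sequence consistent with a concept of $C_2$, and accepts at most $S(m)$ labelings of any sequence of $m$ points.

We let $t_2$ bound the time of $\mathcal A_2$ and of the filter on the sequences that occur. The assumption of [11] is a special case.

**Fact 1.** *If $\mathcal A_2$ learns $C_2$ with $q$ mistakes using hypotheses from $H_2$, then $C_2$ is $(q,\mathcal S(H_2,\cdot))$-learnable, with polynomial overhead in time.*

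*Proof.* The filter is Find_Hypothesis of [11]. Run $\mathcal A_2$ and answer its queries from the labeled sequence. Accept if a hypothesis agrees with the whole sequence, and reject if $\mathcal A_2$ fails. Every labeling from $C_2$ is accepted, and every accepted labeling comes from $H_2$. ■

## 3 The Splitting Lemma

We call $\mathcal C_1$ *closed under splitting* if for every $f\in C_1^{(k)}$ and $j\in[k]$ there is $f'\in C_1^{(k+1)}$ such that
$$f'(y_1,\dots,y_j,y_j',\dots,y_k)=f(y_1,\dots,y_j+y_j',\dots,y_k)\quad\text{whenever }y_j+y_j'\le1.$$

Substituting an OR, an XOR or a sum shows that the following classes are closed under splitting: monotone disjunctions, monotone $r$-DNF, decision lists with positive literals, parities, halfspaces, and polynomial threshold functions of degree $r$.

Conjunctions and $r$-CNF reduce to these by complementing the target and the inner concepts. Negated literals can be moved into the inner class. Indeed, $C_2$ together with its complements is $(2q+1,2S)$-learnable: run $\mathcal A_2$, and switch to the complemented learner if it fails.

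**Lemma 3 (Splitting Lemma).** *Suppose $s=0$ or $\mathcal C_1$ is closed under splitting. Let $f\in C_1^{(k)}$, and let $B_1,\dots,B_k\subseteq[N]$ be nonempty with $\sum_j|B_j|\le k+s$. Suppose every counterexample $z$ given to $\mathcal A_1(k+s,N)$ has at most one 1 in each $B_j$ and has label*
$$f\Big(\sum_{n\in B_1}z_n,\dots,\sum_{n\in B_k}z_n\Big).$$
*Then $\mathcal A_1(k+s,N)$ does not fail.*

*Proof.* Split the $j$th variable $|B_j|-1$ times, and substitute the attributes of $B_j$ for its parts. Since indices may repeat, the result is a legal target even if the sets overlap. It agrees with all the counterexamples. ■

## 4 The Algorithm

The algorithm of [11] may lose a whole run of $\mathcal A_1$ whenever the hypothesis for one $p_j$ needs a correction. This can happen $kq$ times. We give $\mathcal A_1$ attributes that follow a hypothesis for an interval of rounds, contradict it in the last round of the interval, and are zero outside it. On the examples of a run, $p_j$ is then a sum of such attributes with disjoint intervals. A correction costs one more relevant attribute, so a single run can absorb many corrections.

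Subsection 4.1 organizes the hypotheses, and Subsection 4.2 gives the algorithm and its analysis.

### 4.1 The Tree of Labelings

For a growing sequence $x_1,x_2,\dots$ we maintain a tree. A node $v$ at level $t$ is a labeling of $x_1,\dots,x_t$. It holds a copy of $\mathcal A_2$, whose current hypothesis is $g_v$. The root holds a fresh copy.

To *append* a point $x$, consider two extensions of each node $v$ in the last level.

- The *default* extension labels $x$ by $g_v(x)$ and leaves the copy unchanged.
- The *flip* labels $x$ by $1-g_v(x)$ and gives $x$ to the copy as a counterexample.

An extension becomes a node if the filter accepts it and its copy has not failed.

**Fact 2.** *Level $t$ has at most $S(t)$ nodes. For every $p\in C_2$, the labelings $(p(x_1),\dots,p(x_t))$ form a path in the tree with at most $q$ flips.*

*Proof.* The nodes of a level are distinct accepted labelings. The labelings given by $p$ are all accepted. Along them, $\mathcal A_2$ receives only true counterexamples for $p$, one per flip, so it does not fail. ■

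We call this the *path of $p$*.

### 4.2 The Main Algorithm

The algorithm has integer parameters $s,M,N$. Put
$$P=\left\lfloor\frac{kq}{s+1}\right\rfloor+1,\qquad \rho=P(M+1).$$
It works in phases of at most $M+1$ rounds, with one query per round.

Consider a phase that starts when the last level of the tree is $t_0$. The attributes are indexed by triples $(a,b,n)$ with $0\le a\le M+1$, $1\le b\le M+2$ and $1\le n\le S(\rho)$. Let $v$ be the $n$th node of level $t_0+a$. In round $i$ of the phase, define $\phi_i:X\to\{0,1\}^N$ by
$$\phi_i(x)_{(a,b,n)}=\begin{cases}g_v(x)&\text{if }a<i<b,\\ 1-g_v(x)&\text{if }a<i=b,\\ 0&\text{otherwise.}\end{cases}$$
The attribute is zero if there is no such node, and unused coordinates are zero. If $a<i$, then level $t_0+a$ is built before round $i$, so the learner can compute $\phi_i$.

```
Algorithm Compose.

1. Let the tree consist of its root.
2. Start a phase with a fresh copy of A_1(k+s, N).
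3. For i = 1, 2, ... do
4.     Run A_1 until it proposes h. If it fails, goto 2.
5.     Ask EQ(h ∘ φ_i). If the answer is "YES", stop.
6.     Append the counterexample x to the tree.
7.     Give φ_i(x), with the label of x, to A_1.
```
**Fig. 1.** Learning $f(p_1,\dots,p_k)$

**Theorem 1.** *Let $C_2$ be $(q,S)$-learnable. Suppose $s=0$ or $\mathcal C_1$ is closed under splitting, and suppose*
$$M\ge q_1(k+s,N),\qquad N\ge(M+2)^2S(\rho).$$
*Then Compose learns every $f(p_1,\dots,p_k)$ with $f\in C_1^{(k)}$ and $p_j\in C_2$. It makes at most*
$$\rho=\left(\left\lfloor\frac{kq}{s+1}\right\rfloor+1\right)(M+1)$$
*mistakes and runs in time $O(P\,t_1(k+s,N)+\rho Nt_2)$. For $s=k$ the number of mistakes is at most $q(M+1)$.*

*Proof.* In line 7, $\phi_i(x)$ is a counterexample to $h$. A phase therefore has at most $M+1$ rounds.

Suppose the first $P$ phases all end in failure. During these phases the depth of the tree is at most $\rho$, so every node has an index $n\le S(\rho)$. The paths of $p_1,\dots,p_k$ have at most $kq<P(s+1)$ flips in total. Hence in some phase they have at most $s$ flips in total. Fix this phase.

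Suppose the path of $p_j$ flips in rounds $a_1<\dots<a_c$ of the phase. Put $a_0=0$ and $a_{c+1}=M+2$. For $0\le l\le c$, let $v_l$ be the node of this path at level $t_0+a_l$, and let $n_l$ be its index. Define
$$B_j=\{(a_l,a_{l+1},n_l):0\le l\le c\}.$$
Summing over $j$ gives $\sum_j|B_j|\le k+s$.

Let $x$ be the counterexample in round $i$. There is exactly one $l$ with $a_l<i\le a_{l+1}$, and all other attributes of $B_j$ vanish in this round. Default steps do not change the hypothesis, so the path enters round $i$ with hypothesis $g_{v_l}$. Thus $p_j(x)=g_{v_l}(x)$ if $i<a_{l+1}$, and $p_j(x)=1-g_{v_l}(x)$ if $i=a_{l+1}$. In both cases,
$$p_j(x)=\sum_{u\in B_j}\phi_i(x)_u.$$
By Lemma 3, $\mathcal A_1$ does not fail in this phase, a contradiction.

So one of the first $P$ phases ends with "YES". Each phase simulates $\mathcal A_1$ once, and each round builds one level and evaluates $N$ attributes. This gives the time bound. Finally, $P\le q$ when $s=k$. ■

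For $s=0$ the proof uses only the attributes $(0,M+2,n)$. Then $N=S(\rho)$ suffices, and we recover the bound of [11] stated in the introduction.

**Corollary 1.** *Let $\mathcal C_1$ be closed under splitting, with $q_1(2k,N)\le A\log N$ for some $A\ge1$. Let $S(m)\le\gamma m^d$ for $m\ge1$, where $d$ is constant. Then the composed class is learnable with $O(qA\log(2\gamma qA))$ mistakes. The time is polynomial if $A,q,\gamma,t_1,t_2$ are.*

*Proof.* Take $s=k$, $M=\lceil cA\log(2\gamma qA)\rceil$ and $N=(M+2)^2\lceil\gamma\rho^d\rceil$. Then $\log N=O(\log(2\gamma qA)+\log c)$. So $A\log N\le M$ for a large enough constant $c$. ■

## 5 Applications

With Winnow as the outer learner, Corollary 1 already gives $O(kq\log(kq\gamma))$ mistakes for conjunctions. Putting the weights directly on the tree removes the phases and gives the optimal bound.

### 5.1 Halfspaces and Conjunctions

Let $W\ge1$ and $0<\delta\le1$. The class $\mathrm{HS}_{W,\delta}(C_2)$ consists of the functions $F$ for which there are $p_j\in C_2$ and $\mu_j\ge0$ with $\sum_j\mu_j\le W$ and
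$$\sum_j\mu_jp_j(x)\ge1\ \text{ if }F(x)=1,\qquad \sum_j\mu_jp_j(x)\le1-\delta\ \text{ if }F(x)=0.$$
The number of concepts $p_j$ is unrestricted. The class $\mathrm{HS}_\alpha(C_2)$ of [11] is the union of these classes over $W/\delta^2\le\alpha$.

**Theorem 2.** *Let $C_2$ be $(q,S)$-learnable and let $\alpha=W/\delta^2$. Suppose at most $\nu$ of the counterexamples are false, where $\nu$ is unknown. Then $\mathrm{HS}_{W,\delta}(C_2)$ is learnable with at most*
$$T=32(q+1)\,\alpha\ln(64\alpha)+32\nu W/\delta$$
*counterexamples, in time $S(T)\cdot\mathrm{poly}(T,t_2)$.*

*If all counterexamples are true and only $\alpha$ is known, then $\mathrm{HS}_\alpha(C_2)$ is learnable with $T=O(\alpha q\log\alpha)$ mistakes, in time of the same form.*

*Proof.* Put $\beta=1/(64\alpha)$, $\eta=\delta/4$ and $\theta=1-\delta/2$. Each node $v$ of the last level has a weight $w(v)$, and the root has weight 1. Define
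$$m(x)=\sum_v w(v)\big(\beta+(1-2\beta)g_v(x)\big),$$
and propose the hypothesis $[m(x)\ge\theta]$. On a counterexample $x$, append $x$ in three steps.

1. Each $v$ passes weight $(1-\beta)w(v)$ to its default extension and $\beta w(v)$ to its flip. The extensions that label $x$ by 1 now have total weight $m(x)$.
2. Multiply the weights of these extensions by $1+\eta$ if $m(x)<\theta$, and by $1-\eta$ otherwise.
3. Discard the extensions that are not nodes.

Let $Z$ be the total weight, let $v_j$ be the current end of the path of $p_j$, and put
$$\Phi=Z-\sum_j\mu_j\ln w(v_j).$$
Initially $\Phi=1$. Since $w(v_j)\le Z$, we always have $\Phi\ge Z-W\max(0,\ln Z)\ge-W\ln W$.

Step 1 preserves $Z$. The paths that take a default step increase $\Phi$ by at most $-W\ln(1-\beta)\le2\beta W=\delta^2/32$ in total. A flip on the path of $p_j$ increases $\Phi$ by $\mu_j\ln(1/\beta)$. By Fact 2, all flips in the whole run contribute at most $Wq\ln(64\alpha)$.

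Consider step 2. On a true positive counterexample, $\Phi$ changes by at most
$$\eta\theta-\ln(1+\eta)\le-\eta\delta/2+\eta^2=-\delta^2/16.$$
On a true negative counterexample, $-\ln(1-\eta)\le\eta+\eta^2$ shows that it changes by at most
$$-\eta\theta+(1-\delta)(\eta+\eta^2)\le-\eta\delta/2+\eta^2=-\delta^2/16.$$
On a false counterexample it changes by at most $2\eta W\le-\delta^2/16+\delta W$.

Step 3 removes no $v_j$, so it cannot increase $\Phi$. After $t$ counterexamples we therefore have
$$-W\ln W\le1-t\delta^2/32+Wq\ln(64\alpha)+\nu\delta W.$$
Since $1+W\ln W\le W\ln(64\alpha)$, it follows that $t\le T$. Each round handles at most $2S(T)$ extensions, and for rational parameters the weights have polynomial length.

Now suppose only $\alpha$ is known. The true $\delta$ is at least $\alpha^{-1/2}$. If $\delta'$ is the power of two in $(\delta/2,\delta]$, the target lies in $\mathrm{HS}_{4\alpha\delta'^2,\delta'}(C_2)$. Run one copy of the algorithm for each of the $O(\log\alpha)$ possible values of $\delta'$. Update a copy only on the counterexamples that it misclassifies, and combine the copies by Lemma 1. ■

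**Corollary 2.** *Suppose the inner classes have polynomial $S$ and $t_2$. The following mistake bounds are achieved in polynomial time.*

1. *$O(kq\log k)$ for conjunctions or disjunctions of $k$ concepts from a $(q,S)$-learnable class.*
2. *$O(\log k\sum_jq^{(j)})$ if the $j$th concept comes from its own $(q^{(j)},S)$-learnable class.*
3. *$O(kq\log k)$ for $r$-CNF with $k$ clauses over a $(q,S)$-learnable class, where $r$ is constant.*

*Proof.* For disjunctions take $W=k$ and $\delta=1$. For conjunctions take complements.

For item 2, use one tree per class, each with root weight 1. In the proof of Theorem 2, $\Phi$ now starts at $k$, and the flips contribute at most $\ln(64k)\sum_jq^{(j)}$.

For item 3, first add the complements to the inner class. By item 1, a clause is learnable with $O(q)$ mistakes. A filter for clauses builds the tree on the given points and accepts the disjunctions of $r$ nodes of its last level. So clauses are $(O(q),(2S)^r)$-learnable, and item 1 applies again. ■

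### 5.2 Arbitrary Outer Functions

When the dual VC-dimension is constant, no outer learner is needed.

**Theorem 3.** *Let $C_2$ be learnable with $q$ mistakes from a class $H_2$ of constant dual VC-dimension $d^\perp\ge1$. Then all functions $f(p_1,\dots,p_k)$, with $p_j\in C_2$ and $f$ arbitrary and unknown, are learnable with $O(k^{d^\perp}q\log k)$ mistakes in time $\mathrm{poly}(k,q,t_2)$.*

*Proof.* Put $\beta=1/(16k)$. We keep a pool of weighted hypotheses, with total weight $Z$. Its *active* members correspond to the nodes of the last level of the tree. Initially it contains the hypothesis of the root, with weight 1.

When a point is appended, each active member keeps its hypothesis and its weight $w$ and moves to its default extension. If that is not a node, the member stays in the pool but becomes inactive. If its flip is a node, the flip joins the pool as an active member of weight $\beta w$.

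Let $\Delta(x,y)$ be the fraction of the weight on hypotheses with $g(x)\ne g(y)$. The learner labels $x$ like a $\Delta$-nearest earlier counterexample $y$, and by 0 if there is none. A counterexample $x$ is *close* if $\Delta(x,y)\le\beta$, and *far* otherwise; the first one is far. A far counterexample is only stored. For a close one, we also append $x$ and then $y$ to the tree. We then double the weight of every active member whose last two labels differ.

In such an update, the new members have weight at most $(2\beta+\beta^2)Z$ before doubling. An old member is doubled only if its hypothesis separates $x$ from $y$, and these members have weight at most $\beta Z$. So $Z$ grows by a factor of at most $1+5\beta+2\beta^2\le e^{6\beta}$.

The target labels $x$ and $y$ differently, so some $p_j$ does too, and the weight at the end $v_j$ of its path is doubled. After $t$ close counterexamples,
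$$t\ln2-kq\ln(16k)\le\sum_j\ln w(v_j)\le k\ln Z\le 3t/8.$$
Hence $t\le4kq\ln(16k)$, and $0\le\ln Z\le\frac32q\ln(16k)$ at all times.

Group the far counterexamples by the value of $\lfloor\ln Z\rfloor$ on arrival. The weight separating two given points never decreases, and within a group $Z$ changes by a factor less than $e$. So when the last point of a group arrives, all its points are at pairwise distance more than $\beta/e$. By Lemma 2, applied to the dual system, a group has $O(k^{d^\perp})$ points. There are $O(q\log k)$ groups.

Finally, $H_2$ has constant VC-dimension because its dual does. By Sauer's lemma and Fact 1, the pool has polynomial size. ■

For example, halfspaces over $[n]^d$ with $d$ fixed have $d^\perp\le d$ and are learnable from halfspaces in polynomial time with $O(\log n)$ mistakes [21]. Every Boolean combination of $k$ of them is therefore learnable in polynomial time with $O(k^d\log k\log n)$ mistakes.

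## 6 Lower Bounds

### 6.1 Conjunctions and Halfspaces

**Theorem 4.** *For every sufficiently large $k$ and every $q\ge6$ there is a class $C$ with the following properties.*

1. *Its VC-dimension is at most 6.*
2. *It is learnable from $C$ with $q$ mistakes, in polynomial time given a table of size $\mathrm{poly}(k)$.*
3. *Every learner for disjunctions of $k$ concepts of $C$ makes $\Omega(kq\log k)$ mistakes on some target.*

Taking complements gives the same bound for conjunctions. Taking $k=\lfloor\alpha\rfloor$ gives $\Omega(\alpha q\log\alpha)$ for $\mathrm{HS}_\alpha$.

*Proof.* Let $n=\lfloor k\log k/25\rfloor$ and $D=\lfloor(q-1)/5\rfloor$, and take the family $\mathcal E$ from Fact 3 below. Every $U\subseteq[n]$ has a greedy partition $E_1(U),\dots,E_k(U)$ into members of $\mathcal E$, some possibly empty. Put $E_0(U)=\emptyset$.

An instance of *depth* $\ell$, where $0\le\ell<D$, is a pair $(\bar U,u)$. Here $\bar U=(U_1,\dots,U_\ell)$ is a sequence of subsets of $[n]$, and $u\in[n]$. For each such $\bar U$, each $j\in\{0,\dots,k\}$ and each $E\in\mathcal E$, the class $C$ contains
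$$c_{\bar U,j,E}=\{(\bar U,u):u\in E\}\ \cup\ \bigcup_{i=1}^{\ell}\{((U_1,\dots,U_{i-1}),u):u\in E_j(U_i)\}.$$
A concept uses only one sequence at each depth, and its points there form a member of $\mathcal E$.

*Item 1.* A shattered set lies inside one concept. At its greatest depth it has at most five points, since distinct members of $\mathcal E$ share at most four. Fix one of these points. For concepts that contain it, the traces on the smaller depths depend only on $j$, so they are equal or disjoint. Such traces cannot shatter two points. The set therefore has at most six points.

*Item 2.* Start with the empty concept, and then propose $c_{\bar U,j,E}$, chosen as follows.

- $\bar U$ is the longest sequence in a counterexample so far.
- A counterexample of smaller depth determines the index $j$ of the target, by disjointness. Until there is one, use $j=0$.
- $E$ is the set of points seen with $\bar U$ if there are at most four. Otherwise it is the unique member of $\mathcal E$ containing them.

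The hypothesis is always contained in the target, so all counterexamples are positive. At most one arrives at a depth smaller than the current greatest depth, since it determines $j$. Of the others, at most five have any given depth. The total is at most $5D+1\le q$.

*Item 3.* Having fixed $U_1,\dots,U_\ell$, the teacher returns $((U_1,\dots,U_\ell),u)$ for $u=1,\dots,n$ in turn. It puts $u$ into $U_{\ell+1}$ exactly when the current hypothesis is 0 at that instance. This yields $nD=\Omega(kq\log k)$ counterexamples, all consistent with
$$\bigvee_{j=1}^k c_{(U_1,\dots,U_{D-1}),\,j,\,E_j(U_D)}.\qquad ■$$

**Fact 3.** *For large $n$ there is a family $\mathcal E$ of $\mathrm{poly}(n)$ subsets of $[n]$ that contains all sets of size at most four, and in which distinct members share at most four points. Moreover, every subset of $[n]$ can be partitioned greedily into at most $25n/\log n$ members.*

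*Proof.* For $1\le i\le I=\lceil\log\log n\rceil$, draw $n^2$ independent uniform sets of size $s_i=\lfloor\log n/(2i+2)\rfloor$. Add all sets of size at most four.

Two given draws share five points with probability at most $(\log n)^{10}/n^5$, and there are at most $I^2n^4$ pairs. A set $U$ with $|U|\ge n2^{-i}$ contains a given draw of size $s_i$ with probability at least $2^{-(i+1)s_i}\ge n^{-1/2}$. So it contains none with probability at most $\exp(-n^{3/2})$. By a union bound, some outcome avoids all these events.

To partition a set, go through $i=1,\dots,I$ and remove members of size $s_i$ while at least $n2^{-i}$ points remain. This uses at most
$$\sum_{i=1}^I\frac{n2^{1-i}}{s_i}\le\frac{8n}{\log n}\sum_{i\ge1}\frac{i+1}{2^i}=\frac{24n}{\log n}$$
members. At most $n/\log n$ points remain, and we take them as singletons. ■

### 6.2 Black-Box Composition without Splitting

A *black-box* algorithm knows the inner class, $k$ and $q_1$, but it reaches the outer class only through an oracle. Given a list of labeled points of $\{0,1\}^N$ and another point $z$, the oracle returns the prediction of $\mathcal A_1$ at $z$ after that list. Hypotheses may call the oracle. The algorithm *has time $\tau$* if its whole run, and each evaluation of a hypothesis, takes at most $\tau$ steps. Both Compose and the algorithm of [11] can be implemented this way.

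**Theorem 5.** *Let $2\le K\le D$ be powers of two, let $\tau\ge K^2D$, and put $r=\lceil(\log\tau+4)\log\tau\rceil+4$. There are $k=\Theta(rK)$ and a class $C_2$ with $\mathcal S(C_2,m)\le k(m+1)$, learnable from itself in polynomial time with $q=O(rD)$ mistakes, such that the following holds.*

*For every black-box algorithm of time $\tau$ there are a function $f$ of $k$ variables and an outer learner for it with*
$$q_1(k,N)=O\big(K(r\log N)^4\big)\qquad(N\ge2),$$
*for which the algorithm fails or makes at least $K^2D/4$ mistakes on some $f(p_1,\dots,p_k)$.*

For $N\le\tau$, the bound $K^2D/4$ equals $kq\cdot q_1(k,N)$ up to factors polylogarithmic in $\tau$. The outer learner here is an oracle, so the theorem concerns black-box algorithms only.

The outer learner will reveal a label only if its attributes predict a secret key. A composition algorithm can arrange this for past keys, but not for the current one. We first describe the test.

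A *lock* has keys $\kappa_1,\kappa_2,\dots\in\{0,1\}^r$. Its input is a set $Y$ of pairs $(a,z)$, where $a$ is the index of a key and $z\in\{0,1\}^N$. For $\pi\in[N]^r$ write $z_\pi=(z_{\pi_1},\dots,z_{\pi_r})$, and let
$$V(Y,a)=\{\pi: z'_\pi=\kappa_{a'}\text{ for all }(a',z')\in Y\text{ with }a'<a\}.$$
The *guess* for $(a,z)\in Y$ is the most frequent value of $z_\pi$ over $\pi\in V(Y,a)$, with ties broken lexicographically. The pair is a *hit* if the guess equals $\kappa_a$. The lock returns the largest index of a hit, or 0 if there is none. A guess for $\kappa_a$ depends only on $Y$ and on the keys of smaller index.

**Fact 4.** *Let $(a_1,z^1),(a_2,z^2),\dots$ satisfy $z^t_{\pi^*}=\kappa_{a_t}$ for all $t$ and some fixed $\pi^*$. Call $t$ closed if the lock returns less than $a_t$ on the set $Y_t$ of the first $t$ pairs. Then at most $\Lambda=(r\log N)^2$ distinct indices occur at closed times.*

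*Proof.* Suppose $(a,z)\in Y\subseteq Y'$ is not a hit in $Y$, and $a<a'\le\infty$. Then $|V(Y',a')|\le|V(Y,a)|/2$. All the sets $V(Y_t,a)$ contain $\pi^*$, so a chain of such halvings has length at most $r\log N$.

Choose one closed time for each index that occurs, and list the indices in order of time. An increasing subsequence gives a chain of halvings, using the set $Y_t$ at each of its times. For a decreasing subsequence, use the set $Y_t$ at its last time. None of its pairs is a hit in that set, so taking them in increasing order of index again gives a chain. Thus every monotone subsequence has length at most $r\log N$. The Erdős–Szekeres theorem finishes the proof. ■

*Proof of Theorem 5.* An *address* is a triple $(i,j,\ell)\in[K]\times[D]\times[K]$, written with $b=\log(K^2D)\le\log\tau$ bits. We call $i$ its row and $j$ its column. Put $k=b+r+Kr$.

*The inner class.* An instance consists of an address and two vectors $y,y'\in[2^D-1]^r$. The concepts are the $b$ address bits, the functions $[y_h\le c]$, and the functions $[i=i_0\text{ and }y'_h\le c]$. Here $h\in[r]$, $i_0\in[K]$ and $0\le c<2^D$.

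The concepts form $k$ chains under inclusion, so $\mathcal S(C_2,m)\le k(m+1)$. A counterexample to the empty concept leaves at most $b+2r$ possible chains. Binary search in each gives $q=O(rD)$.

*The outer function.* Choose independent uniform keys $\sigma_i,\kappa_{ij}\in\{0,1\}^r$ and bits $R(i,j,\ell)$. The inputs of $f$ are an address and blocks $u,v_1,\dots,v_K\in\{0,1\}^r$, and
$$f=R(i,j,\ell)\wedge[u=\sigma_i]\wedge[v_i=\kappa_{ij}].$$
There is a row lock with keys $\sigma_1,\dots,\sigma_K$. Each row $i$ has a column lock with keys $\kappa_{i1},\dots,\kappa_{iD}$.

*The outer learner.* It runs Weighted Majority over $N^k$ predictors, one for each assignment of attributes to the inputs of $f$. To predict at $z$, a predictor decodes the address $(i,j,\ell)$ of $z$ and the addresses of all earlier positive examples. It submits $z$ and these examples to the row lock, indexed by row. It submits those in row $i$ to the column lock of row $i$, indexed by column. It then collects values as follows.

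- If the row lock returns at least $i$, it is told $\sigma_i$, $\kappa_{ij}$ and $R(i,j,\ell)$.
- If the column lock returns at least $j$, it is told $\kappa_{ij}$ and $R(i,j,\ell)$.
- If it still lacks $\sigma_i$, it reads it from the first earlier positive example in row $i$, if there is one.
- If it still lacks the other two values, it reads them from the first earlier positive example with the same address, if there is one.

If it has all three values, it evaluates $f$ with them. Otherwise it predicts 0.

The predictor with the true assignment errs only on positive examples for which it lacks a value. The row lock then returns less than $i$, so by Fact 4 its errors lie in at most $\Lambda$ rows. After the first positive example in a row, an error also requires a new address and a column lock that returns less than $j$. By Fact 4 this happens at most $\Lambda K$ times in the row. Lemma 1 gives, for every choice of keys and bits,
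$$q_1(k,N)\le3\big(\Lambda(1+\Lambda K)+k\log N\big)=O\big(K(r\log N)^4\big).$$

*The target.* Feed the address bits to $f$. Let $u_h=[y_h\le c_h]$, where $c_h$ has the $D$ binary digits $\sigma_{1h}\cdots\sigma_{Kh}0\cdots0$. Let $v_{i_0h}=[i=i_0\text{ and }y'_h\le c_{i_0h}]$, where $c_{i_0h}$ has digits $\kappa_{i_01h}\cdots\kappa_{i_0Dh}$. Define the instance $x_{ij\ell}$ with address $(i,j,\ell)$ by
$$y_h=\sigma_{1h}\cdots\sigma_{i-1,h}\,10\cdots0,\qquad y'_h=\kappa_{i1h}\cdots\kappa_{i,j-1,h}\,10\cdots0.$$
At this instance $u=\sigma_i$ and $v_i=\kappa_{ij}$, so its label is $R(i,j,\ell)$. The teacher scans these $K^2D$ instances once, in lexicographic order. It returns each one on which the current hypothesis errs.

*The number of mistakes.* We may assume that the algorithm never fails. Fix $(i,j,\ell)$. Call the following values *past*: the keys $\sigma_{i'}$ with $i'<i$, the keys $\kappa_{i'j'}$ with $(i',j')$ before $(i,j)$, and the bits $R$ at earlier addresses.

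Consider an ideal run, cut off at the same time bounds, in which every guess for a key that is not past is declared a miss. In this run the locks use only past keys and release only past values. The instances up to $x_{ij\ell}$, and the labels before it, also depend only on past values. Hence the ideal run, up to and including the prediction at $x_{ij\ell}$, is determined by the past values. That prediction is wrong with probability $1/2$.

The real run agrees with the ideal run up to this point, unless some lock input of the ideal run produces a true hit on a key that is not past. Condition on the past values. These lock inputs are then fixed, and each guess is independent of the key it is compared with. So each hits with probability $2^{-r}$.

There are at most $\tau+K^2D\tau\le2\tau^2$ oracle calls. In each call, $N$ and the number of points are at most $\tau$. The lock inputs of a predictor depend only on its $b$ address attributes, so a call involves at most $2\tau^{b+2}$ distinct guesses. The two runs therefore differ with probability at most $4\tau^{b+4}2^{-r}\le1/4$.

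Each scanned instance is thus a mistake with probability at least $1/4$. Some choice of keys and bits gives at least $K^2D/4$ mistakes. ■
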